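\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Aff}{\mathcal{A}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dfull}{d_{\mathrm{full}}}
\newcommand{\dalm}{d_{\mathrm{alm}}}

\title{Complex Markov Logic Networks:\\ Full Expressivity with Asymptotically Fewest Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ku\v{z}elka proved that complex Markov logic networks ($\C$-MLNs) represent every count distribution, using one component for each point of a box around the support. We ask how many components are needed. If the support has $D$ points and affine dimension $r$, counting parameters gives the lower bound $D/(r+1)$. We prove that for fixed formulas with $r\ge3$, $(1+o(1))D/(r+1)$ components represent {\em every} count distribution exactly. The only hypothesis is that each hyperplane contains at most an inverse polylogarithmic fraction of the support, which may otherwise be arbitrarily sparse and irregular. For $r=1$ and $r=2$ the best such bounds have leading terms $D$ and $D/2$. With no hypothesis on the support, we determine up to an additive $r$ the number of components needed for almost every distribution.
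\end{abstract}

\section{INTRODUCTION}

In a Markov logic network (MLN) \cite{RD}, the probability of a possible world depends only on the numbers of true groundings of a few first-order formulas. Once the formulas are fixed, the weights can produce only a small family of distributions of these counts. Ku\v{z}elka \cite{K20} removed this limitation with $\C$-MLNs, which are sums of MLN-like {\em components} with complex weights. His main theorem says that $\C$-MLNs containing the tautology are {\em fully expressive}: they realize all distributions on the {\em support}, the set of attainable count vectors.

The number of components is the size of the model. It is also the number of calls to weighted first-order model counting (WFOMC) with which \cite{K20} computes the partition function. The construction of \cite{K20} uses as many components as there are integer points in a box containing the support. In this paper we look for the least number that suffices.

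Suppose that the support has $D$ points and affine dimension $r$, and that at most $h$ of its points lie on a hyperplane of its affine hull. A component has $r+1$ effective parameters, so at least $D/(r+1)$ components are needed. The best upper bound that we can extract from the literature comes from results on secant varieties \cite{LMR,BT}, and it is about twice as large when $h=o(D)$. Our main result (Theorem~\ref{thm:main}) closes this gap. For fixed formulas, domain size $n$ and $r\ge3$, the least number of components is
\[
(1+o(1))\,\frac{D}{r+1}\qquad\text{whenever}\qquad h=o\!\left(\frac{D}{(\log n)^{2r}}\right).
\]
No convexity or density is assumed. This matters, because very simple formulas already have supports lying on curved surfaces. The conclusion fails for $r\le2$, and for $r=3$ the hypothesis cannot be relaxed to $h\le\delta D$ for any constant $\delta>0$.

Our second result (Theorem~\ref{thm:almost}) holds for all formulas and all domains. It gives a combinatorial quantity which is within an additive $r$ of the number of components needed for {\em almost} full expressivity.

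\section{BACKGROUND}

This section recalls the model and two standard tools.

\subsection{COMPLEX MARKOV LOGIC NETWORKS}

We use the definitions of \cite{K20}. Fix function-free first-order formulas $\Psi=\{\alpha_1,\dots,\alpha_m\}$, a domain of size $n$, and a nonempty finite set $\Omega$ of possible worlds on it. Let $N(\alpha,\omega)$ count the groundings of $\alpha$ that are true in $\omega$, and put $\mathbf N(\omega)=(N(\alpha_1,\omega),\dots,N(\alpha_m,\omega))$. The {\em support} is $S=\{\mathbf N(\omega):\omega\in\Omega\}$. It lies in the box $\mathcal J=\prod_l\{0,\dots,n^{v_l}\}$, where $v_l$ is the number of free variables of $\alpha_l$.

A $\C$-MLN on $\Psi\cup\{\top\}$ with $d$ components has weights $\mathbf w_1,\dots,\mathbf w_m,\mathbf w_\top\in\C^d$ and defines
\begin{equation}\label{eq:cmln}
P(\omega)=\frac1Z\sum_{j=1}^d\exp\Big([\mathbf w_\top]_j+\sum_{l=1}^m[\mathbf w_l]_j\,N(\alpha_l,\omega)\Big),
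\end{equation}
where $Z\ne0$ makes the values sum to $1$. We consider only {\em proper} $\C$-MLNs, for which $P$ is a probability distribution. The {\em count distribution} is the law of $\mathbf N(\omega)$ under $P$. By \cite[Theorem 1]{K20} and the remarks after it, every distribution on $S$ is a count distribution with $d=|\mathcal J|$.

\subsection{CHARACTERS}

Let $\Lambda$ be a subgroup of $\Z^r$ of finite index $I$. Each of the $I$ characters of $\Z^r/\Lambda$ is the exponential of a complex linear function. By Fourier inversion, the indicator of a coset $C$ is
\begin{equation}\label{eq:coset}
1_C=\frac1I\sum_\chi\overline{\chi(C)}\,\chi ,
\end{equation}
and no coefficient in this sum is zero. For a prime $p$ and $\zeta=e^{2\pi i/p}$, the characters modulo $p$ are the functions $a\mapsto\zeta^{\langle y,a\rangle}$ with $y\in\mathbb F_p^r$. A {\em class modulo $p$} is a coset of $p\Z^r$. A {\em hyperplane modulo $p$} is a set $\{a\in\Z^r:\langle y,a\rangle\equiv b \pmod p\}$ with $y\not\equiv0$.

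\subsection{REGULAR ZEROS}

A zero of a holomorphic map is {\em regular} if the differential at that point is surjective. By the submersion theorem, the map then has a holomorphic right inverse near $0$. Regular zeros survive small perturbations.

\begin{lemma}\label{lem:stable}
Let $G_j$ be holomorphic maps from an open subset of $\C^M$ to $\C^{M'}$ that converge locally uniformly to $G$. If $G$ has a regular zero, then so does $G_j$ for all large $j$.
\end{lemma}
\begin{proof}
Restrict all maps to an $M'$-dimensional affine subspace through the regular zero $x_0$ on which $L=dG(x_0)$ is invertible. By Cauchy's estimates the differentials also converge locally uniformly. So there is a closed ball around $x_0$ such that, for large $j$, we have $\|\mathrm{Id}-L^{-1}dG_j\|\le1/2$ on the ball and $x\mapsto x-L^{-1}G_j(x)$ maps the ball into itself. The fixed point of this contraction is a regular zero of $G_j$.
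\end{proof}

\section{THE COST OF EXPRESSIVITY}

We now define the quantities to be estimated and restate them in terms of exponential sums.

\subsection{A MOTIVATING EXAMPLE}\label{sec:example}

Take the formulas $\textit{sm}(x)$, $\textit{ill}(x)$ and $\textit{sm}(x)\wedge\textit{ill}(y)$, and allow all worlds. Then
\[
S=\{(i,j,ij):0\le i,j\le n\}.
\]
The construction of \cite{K20} uses $|\mathcal J|\sim n^4$ components. Replacing the box by the convex hull of $S$ would not change the order of growth, because that hull has volume $n^4/6$. Yet $S$ has only $(n+1)^2$ points, and each component has four parameters. We will see that the least number of components is asymptotic to $n^2/4$.

\subsection{SETUP}

\begin{definition}
Let $\dfull$ be the least $d$ such that every distribution on $S$ is the count distribution of a $\C$-MLN on $\Psi\cup\{\top\}$ with $d$ components. Define $\dalm$ in the same way, with ``every'' replaced by ``Lebesgue almost every''.
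\end{definition}

Let $D=|S|\ge2$ and let $r$ be the dimension of the affine hull of $S$. Let $h$ be the largest number of points of $S$ in an affine subspace of dimension $r-1$. Put $H=\max\{3,n^{v_1},\dots,n^{v_m}\}$.

The projection to some $r$ of the $m$ coordinates is injective on the affine hull of $S$. It changes neither $D$, nor $h$, nor the space of affine functions on $S$. The exponents in (\ref{eq:cmln}) are arbitrary affine functions of the counts, so we may and do assume that $S\subseteq\{0,\dots,H\}^r$. Constants in $O(\cdot)$ depend only on $r$.

Let $\Aff$ be the $(r+1)$-dimensional space of complex affine functions on $\mathbb R^r$. For $\lambda=(\lambda_1,\dots,\lambda_k)\in\Aff^k$ put
\[
E(\lambda)=e^{\lambda_1}+\dots+e^{\lambda_k},
\]
and for a finite set $A\subseteq\Z^r$ let $E_A(\lambda)\in\C^A$ be the restriction to $A$. For $v\in\Aff$ we write $\lambda+v=(\lambda_j+v)_j$, so that $E(\lambda+v)=e^vE(\lambda)$. In particular, the image $E_A(\Aff^k)$ is closed under multiplication by nonzero scalars.

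\begin{remark}\label{rem:translate}
Let $\nu(a)>0$ be the number of worlds with count vector $a\in S$. By (\ref{eq:cmln}), a distribution $q$ on $S$ is realized with $d$ components if and only if $q/\nu\in E_S(\Aff^d)$. A $\C$-MLN obtained in this way is automatically proper.
\end{remark}

The differential of $E_A$ at $\lambda$ has image $\sum_j(e^{\lambda_j}\Aff)|_A$. Let $g(A)$ be the least $k$ for which this image is $\C^A$ at some $\lambda\in\Aff^k$. For $k\ge g(A)$ such $\lambda$ form a dense open set, since some maximal minor is a nonzero entire function. Distinct Laurent monomials are linearly independent, so the functions $a\mapsto z^a$ with $z\in(\C^*)^r$ span $\C^A$. Hence $g(A)\le|A|$. Also $g(A')\le g(A)$ for $A'\subseteq A$.

Finally, for nonempty $A$ let $\rk A=\dim\Aff|_A$, which is one more than the affine dimension of $A$, and put
\[
\beta(A)=\max_{\emptyset\ne A'\subseteq A}\frac{|A'|}{\rk A'} .
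\]

\section{ALMOST FULL EXPRESSIVITY}

The number $\beta(S)$ is the best lower bound obtainable by counting parameters on a subset of the support. We show that it is nearly exact for almost all distributions. The proof adapts the stationarity argument of \cite{Ad,BC}.

\begin{lemma}\label{lem:generic}
Every nonempty finite $A\subseteq\Z^r$ satisfies $\beta(A)\le g(A)\le\beta(A)+r$.
\end{lemma}
\begin{proof}
The space $(e^{\lambda_j}\Aff)|_{A'}$ has dimension $\rk A'$, which gives the lower bound.

For the upper bound let $V=\Aff|_A$, identify $z\in(\C^*)^r$ with the function $a\mapsto z^a$, and put
\[
U(z_1,\dots,z_k)=z_1V+\dots+z_kV,\qquad K(z_1,\dots,z_k)=V\cap U(z_1,\dots,z_k).
\]
Call a tuple {\em generic} if its $kr$ coordinates are algebraically independent over $\mathbb Q$. The dimension of $U$ is the rank of a matrix of Laurent polynomials over $\mathbb Q$, so it attains its maximum $s_k$ at every generic tuple. Put $s_0=0$ and $\delta_k=s_k-s_{k-1}$. Since the functions $z$ span $\C^A$, we have $\delta_k=0$ exactly when $s_{k-1}=|A|$.

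If $(y,z_1,\dots,z_{k-1})$ is generic, then so is $(y,yz_1,\dots,yz_{k-1})$. Multiplying by $y$, we see that $V+U(z_1,\dots,z_{k-1})$ has dimension $s_k$. Thus, at generic tuples,
\begin{equation}\label{eq:K}
\dim K(z_1,\dots,z_{k-1})=\dim V-\delta_k .
\end{equation}
Extending a tuple can only enlarge $K$, so $r+1\ge\delta_1\ge\delta_2\ge\cdots$.

We claim that $\delta_k=\delta_{k+1}>0$ implies $k+1\le\beta(A)$. Under this assumption, (\ref{eq:K}) shows that deleting any entry of a generic $k$-tuple leaves $K$ unchanged. Given two generic $(k-1)$-tuples, choose a third whose coordinates are algebraically independent over the field generated by both. Exchanging entries with the third tuple one at a time shows that $K$ has the same value $K_0$ at all generic $(k-1)$-tuples. Let $A_0\subseteq A$ be the set of common zeros of $K_0$.

Fix a generic $(z_1,\dots,z_{k-1})$ and extend it to a generic tuple by $y_1,\dots,y_{|A|}$. Each $(z_1/y_i,\dots,z_{k-1}/y_i)$ is generic, so $y_iK_0\subseteq U(z_1,\dots,z_{k-1})$. By genericity the functions $y_i$ span $\C^A$. Therefore
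\begin{equation}\label{eq:off}
U(z_1,\dots,z_{k-1})\ \text{contains every function that vanishes on }A_0 .
\end{equation}
As $\delta_k>0$, the set $A_0$ is nonempty. By (\ref{eq:off}), $K_0$ consists of all elements of $V$ that vanish on $A_0$, so (\ref{eq:K}) gives $\delta_k=\rk A_0$. Also by (\ref{eq:off}), $s_j(A)=|A\setminus A_0|+s_j(A_0)$ for $j\ge k-1$. Hence $\delta_{k+1}(A_0)=\delta_{k+1}(A)=\rk A_0$. The increments for $A_0$ are also non-increasing, so $|A_0|\ge s_{k+1}(A_0)\ge(k+1)\rk A_0$. This proves the claim.

Let $b=\lfloor\beta(A)\rfloor\ge1$. By the claim, the sequence $\delta_b,\delta_{b+1},\dots$ decreases strictly until it reaches $0$. Thus $\delta_{b+r+1}=0$, that is, $g(A)\le b+r$.
\end{proof}

\begin{theorem}\label{thm:almost}
For every set of formulas and every set of possible worlds,
\[
\beta(S)\le\dalm\le\beta(S)+r\qquad\text{and}\qquad\dalm\le\dfull\le2\dalm .
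\]
\end{theorem}
\begin{proof}
The set $X_k=E_S(\Aff^k)$ is the image of the Laurent polynomial map $(c,z)\mapsto(\sum_jc_jz_j^a)_{a\in S}$ on $(\C^*)^{k(r+1)}$. By the Jacobian criterion and Chevalley's theorem, $X_k$ lies in an algebraic hypersurface if $k<g(S)$, and it contains the complement of one if $k\ge g(S)$. The real points of a hypersurface form a null set. Moreover $X_k$ is invariant under scaling, and a subset of the probability simplex is null exactly when the cone over it is null. Remark~\ref{rem:translate} therefore gives $\dalm=g(S)$, and Lemma~\ref{lem:generic} applies.

The last inequality is the argument of \cite{BT}. For $k=g(S)$ and any $f\in\C^S$, the sets $X_k$ and $f-X_k$ both contain dense open sets, so they meet and $f\in X_{2k}$.
\end{proof}

\section{FULL EXPRESSIVITY AT THE PARAMETER COUNT}

Distributions of practical interest, such as those with many zero probabilities, may well lie in the null set that $\dalm$ ignores. In this section we show how to cover them without the factor $2$ of Theorem~\ref{thm:almost}. Put
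\[
\kappa_r=\min\{2^{r-1},\,r+1\},
\]
so that $\kappa_1=1$, $\kappa_2=2$ and $\kappa_r=r+1$ for $r\ge3$.

\begin{definition}
For a finite $A\subseteq\Z^r$, let $\rho(A)$ be the least $k$ such that $E_A:\Aff^k\to\C^A$ has a regular zero. In particular $\rho(\emptyset)=0$.
\end{definition}

If $E_A$ has a regular zero, its image contains a neighbourhood of $0$, and by scaling it is all of $\C^A$. This principle is also used in \cite{BM,BS}. It gives the first of the inequalities
\begin{equation}\label{eq:rho}
\dfull\le\rho(S),\qquad \rho(A)\le2g(A)\le2|A| .
\end{equation}
For the second, take $\lambda$ with surjective differential and append the cancelling terms $\lambda_j+\pi i$. Note also that $\rho$ is invariant under translations and does not increase when we pass to a subset.

We will take $S$ apart in small portions, paying about $1/\kappa_r$ per point. The way a portion is removed depends on whether the remaining set meets all classes modulo a suitable prime.

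\subsection{CUTTING AND PEELING}

The next two lemmas rescale components by large exponential factors, as in the tropical approach to secant dimensions \cite{Dr,LMR}. Here we must preserve a zero as well as the rank of the differential.

\begin{lemma}[Cutting]\label{lem:cut}
If a real affine function $v$ is positive on $A_1$ and negative on $A_2$, then $\rho(A_1\cup A_2)\le\rho(A_1)+\rho(A_2)$.
\end{lemma}
\begin{proof}
Let $A=A_1\cup A_2$, $\lambda\in\Aff^{\rho(A_1)}$ and $\mu\in\Aff^{\rho(A_2)}$. As $\tau\to\infty$, the maps
\[
(\lambda,\mu)\mapsto e^{-\tau\max(v,0)}\big(E_A(\lambda+\tau v)+E_A(\mu)\big)
\]
converge locally uniformly to $(E_{A_1}(\lambda),E_{A_2}(\mu))$, which has a regular zero. By Lemma~\ref{lem:stable}, one of these maps has a regular zero $(\lambda,\mu)$. The prefactor is invertible, so $(\lambda+\tau v,\mu)$ is a regular zero of $E_A$.
\end{proof}

\begin{definition}
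A linear subspace $W\subseteq\C^A$ is {\em $k$-reachable} if there are an open neighbourhood $\mathcal O$ of $0$ in $W$ and holomorphic maps $\lambda_\epsilon:\mathcal O\to\Aff^k$, $0<\epsilon<1$, such that $E_A(\lambda_\epsilon(w))\to w$ uniformly on $\mathcal O$ as $\epsilon\to0$.
\end{definition}

Reachability asks only for approximation, but it leads to exact representations.

\begin{lemma}[Peeling]\label{lem:peel}
If $W\subseteq\C^A$ is $k$-reachable, there is a set $B\subseteq A$ with $|B|=\dim W$ and
\[
\rho(A)\le k+\rho(A\setminus B).
\]
Moreover, at each point of $B$ some function in $W$ is nonzero.
\end{lemma}
\begin{proof}
Choose a real linear function $v$ that is injective on $A$. Gaussian elimination gives a set $B\subseteq A$ and a basis $(w_b)_{b\in B}$ of $W$ such that $w_b(b)=1$, and $w_b(a)=0$ whenever $v(a)>v(b)$. Then $e^{\tau(v-v(b))}w_b\to1_{\{b\}}$ as $\tau\to\infty$.

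Let $k'=\rho(A\setminus B)$. The map $(x,\mu)\mapsto\sum_bx_b1_{\{b\}}+E_A(\mu)$ on $\C^B\times\Aff^{k'}$ has a regular zero: take a regular zero $\mu$ of $E_{A\setminus B}$ and set $x_b=-E(\mu)(b)$. By Lemma~\ref{lem:stable}, a regular zero still exists when each $1_{\{b\}}$ is replaced by $e^{\tau(v-v(b))}w_b$ with $\tau$ large. Fix such a $\tau$ and put $W'=e^{\tau v}W$. We have shown that
\[
G(w,\mu)=w+E_A(\mu),\qquad (w,\mu)\in W'\times\Aff^{k'},
\]
has a regular zero $(w_0,\mu_0)$.

Adding $\tau v$ to all exponents shows that $W'$ is $k$-reachable, say by maps $\lambda_\epsilon$ on $\mathcal O\subseteq W'$. For every $\sigma>0$ the point $(\sigma w_0,\mu_0+\log\sigma)$ is also a regular zero of $G$, so we may assume $w_0\in\mathcal O$. On $\mathcal O\times\Aff^{k'}$ the maps $E_A(\lambda_\epsilon(w))+E_A(\mu)$ converge uniformly to $G$. By Lemma~\ref{lem:stable}, one of them has a regular zero $(w,\mu)$. By the chain rule, $(\lambda_\epsilon(w),\mu)\in\Aff^{k+k'}$ is a regular zero of $E_A$.
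\end{proof}

\subsection{CUBES AND SIMPLICES}

We next bound $\rho$ for two model sets. They need not occur inside the support: the simplex will serve as the set of exponents of a space of polynomials. The first lemma is an analogue of the orbit criterion in \cite[Lemma 2]{BS}.

\begin{lemma}\label{lem:coset}
Let $\Lambda\subseteq\Z^r$ be a subgroup of finite index $I$. If $A$ misses a coset of $\Lambda$, then $\rho(A)\le I\max_Cg(A\cap C)$, where $C$ ranges over the cosets.
\end{lemma}
\begin{proof}
Let $k$ be the maximum. Choose $\lambda\in\Aff^k$ at which all the maps $E_{A\cap C}$ have surjective differentials; this is a finite intersection of dense open conditions. Let $C_0$ be the missed coset. By (\ref{eq:coset}), $1_{C_0}E(\lambda)$ is a sum of $Ik$ exponentials, namely nonzero multiples of the functions $\chi e^{\lambda_j}$, and it vanishes on $A$. The image of the differential at this zero contains every $\chi e^{\lambda_j}\Aff$, hence every $1_Ce^{\lambda_j}\Aff$, restricted to $A$. So it is $\C^A$.
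\end{proof}

\begin{lemma}\label{lem:simplex}
For integers $L,t\ge1$ let $Q_L=\{-L+1,\dots,L-1\}^r$ and $\Sigma_t=\{u\in\Z_{\ge0}^r:|u|\le t\}$, where $|u|=\sum_iu_i$. Then
\[
\rho(Q_L)\le\frac{(2L)^r}{\kappa_r}+O(L^{r-1}),\qquad
\rho(\Sigma_t)\le\big(1+O(t^{-1/2})\big)\frac{|\Sigma_t|}{\kappa_r}.
\]
\end{lemma}
\begin{proof}
Let $s=\min\{r,3\}$ and consider the subgroup
\[
\Lambda=\{Lu:u\in\Z^s,\ u_1+\dots+u_s\text{ even}\}\times\Z^{r-s}
\]
of index $2L^s$. In the coset of $(L,0,\dots,0)$, the first $s$ coordinates are multiples of $L$ and are not all zero. So $Q_L$ misses this coset.

A residue class modulo $L$ meets $\{-L+1,\dots,L-1\}$ within a pair $\{b-L,b\}$. Hence each coset of $\Lambda$ meets $Q_L$ within a set $Y\times Q'$, where $Q'=\{-L+1,\dots,L-1\}^{r-s}$ and $Y$ consists of the vertices of one parity of an $s$-dimensional cube of side $L$. Thus $Y$ is a point, a pair of points, or the vertex set of a tetrahedron. In each case it is affinely independent.

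If $r\le3$, then $g(Y)=1$, and Lemma~\ref{lem:coset} gives $\rho(Q_L)\le2L^r=(2L)^r/\kappa_r$.

If $r\ge4$, then $Y\times Q'$ consists of four layers $\{y\}\times Q'$. Suppose that a nonempty subset $A'$ has affine dimension $r-3$ in exactly $j$ of the layers. In each other layer it has at most $(2L)^{r-4}$ points. If $j\ge1$, then $\rk A'\ge r-3+j$, because $Y$ is affinely independent. Since $j/(r-3+j)\le4/(r+1)$, we obtain
\[
\beta(Y\times Q')\le\frac{4(2L)^{r-3}}{r+1}+4(2L)^{r-4}.
\]
Lemmas~\ref{lem:generic} and~\ref{lem:coset} now give $\rho(Q_L)\le(2L)^r/(r+1)+O(L^{r-1})$.

For the simplex, take $L=\lceil\sqrt t\,\rceil$ and tile $\Z_{\ge0}^r$ by a grid of translates of $Q_L$. The tiles that meet $\Sigma_t$ lie in $\Sigma_{t+2rL}$. Applying Lemma~\ref{lem:cut} along the grid hyperplanes gives $\rho(\Sigma_t)\le|\Sigma_{t+2rL}|\,\rho(Q_L)/(2L-1)^r$. As $|\Sigma_t|=\binom{t+r}{r}$, the bound follows.
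\end{proof}

\subsection{WHAT CAN BE PEELED OFF?}

Let $p$ be a prime. If a set meets all classes modulo $p$, then no nonzero polynomial of low degree vanishes on it, and we peel off a space of polynomials. If it misses a class, then the characters modulo $p$ satisfy a linear relation on it, and we use that relation instead.

\begin{lemma}\label{lem:poly}
If $A$ meets every class modulo $p$, then $\C^A$ has a $\rho(\Sigma_{p-1})$-reachable subspace of dimension $|\Sigma_{p-1}|$.
\end{lemma}
\begin{proof}
Put $t=p-1$, and let $W$ consist of the restrictions to $A$ of the polynomials of degree at most $t$. If a nonzero such polynomial vanished on $A$, there would be one with coprime integer coefficients. Its reduction modulo $p$ would be a nonzero polynomial of degree less than $p$ vanishing on $\mathbb F_p^r$, which is impossible. So $\dim W=|\Sigma_t|$, and each $w\in W$ has a unique expansion $w(a)=\sum_{u\in\Sigma_t}w_ua^u/u!$.

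Let $k=\rho(\Sigma_t)$. The map $E_{\Sigma_t}$ on $\Aff^k$ has a holomorphic right inverse near $0$. Hence, on a small polydisc $\{|y_u|<\sigma\}$ in $\C^{\Sigma_t}$, there are bounded holomorphic functions $\gamma_j(y)\in\C$ and $z_j(y)\in\C^r$ with
\[
\sum_{j=1}^ke^{\gamma_j(y)}z_j(y)^u=y_u\qquad(u\in\Sigma_t).
\]
For $w$ with all $|w_u|<\sigma$, set $y_u=\epsilon^{t-|u|}w_u$ and define $\lambda_\epsilon(w)$ by
\[
\lambda_{\epsilon,j}(w)(a)=\gamma_j(y)-t\log\epsilon+\epsilon\langle z_j(y),a\rangle .
\]
Expanding the exponentials gives
\[
E(\lambda_\epsilon(w))(a)=\sum_{u\in\Z_{\ge0}^r}\epsilon^{|u|-t}\,\frac{a^u}{u!}\sum_{j=1}^ke^{\gamma_j(y)}z_j(y)^u .
\]
The terms with $|u|\le t$ add up to $w(a)$. The sum of the others tends to $0$ uniformly, because $A$ is finite and the $\gamma_j$ and $z_j$ are bounded.
\end{proof}

\begin{lemma}\label{lem:char}
Let $A\ne\emptyset$ and $\eta>0$. Suppose that
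\begin{itemize}
\item[(a)] $A$ misses some class modulo $p$;
\item[(b)] $\rk(A\cap C)=r+1$ for every class $C$ modulo $p$ that meets $A$;
\item[(c)] every hyperplane modulo $p$ contains at most $\eta^2|A|$ points of $A$.
\end{itemize}
Then, for some $k>1/\eta$, the space $\C^A$ has a $k$-reachable subspace of dimension at least $(k-1)(r+1)$.
\end{lemma}
\begin{proof}
By (a) and (\ref{eq:coset}), the characters modulo $p$ are linearly dependent on $A$. Choose a minimal dependent set $\chi_j=\zeta^{\langle y_j,\cdot\rangle}$, $j=1,\dots,k$. All coefficients of the relation are nonzero, so it reads $E_A(\lambda)=0$, where $e^{\lambda_j}$ is a multiple of $\chi_j$. Let $W=\sum_j(\chi_j\Aff)|_A$ be the image of the differential at $\lambda$, and let $R:W\to\Aff^k$ be a linear right inverse of that differential. Then
\[
E_A(\lambda+\epsilon Rw-\log\epsilon)=\epsilon^{-1}E_A(\lambda+\epsilon Rw)\to w
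\]
uniformly for bounded $w$. So $W$ is $k$-reachable.

To bound $\dim W$, suppose that $\sum_{j<k}\chi_j\ell_j$ vanishes on $A$, with $\ell_j\in\Aff$. For each class $C$ that meets $A$, the affine function $\sum_{j<k}\chi_j(C)\ell_j$ vanishes on $A\cap C$, so it is zero by (b). By minimality, $\chi_1,\dots,\chi_{k-1}$ are independent on these classes. Hence all $\ell_j$ are zero, and $\dim W\ge(k-1)(r+1)$.

It remains to show that $k$ is large. Let $a,a'$ be independent uniform points of $A$. For $t\in\mathbb F_p$ consider the Gram matrix
\[
\Gamma_t=\big(\mathbb E\,\zeta^{t\langle y_i-y_j,a\rangle}\big)_{i,j\le k},
\]
which is Hermitian with unit diagonal. The matrix $\Gamma_1$ is singular. For $t\ne0$, the automorphism $\zeta\mapsto\zeta^t$ of $\mathbb Q(\zeta)$ maps it to $\Gamma_t$, which is therefore singular too. So $\Gamma_t-\mathrm{Id}$ has the eigenvalue $-1$, and
\begin{equation}\label{eq:gram}
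\sum_{i\ne j}|(\Gamma_t)_{ij}|^2\ge1\qquad(t\ne0).
\end{equation}
On the other hand, for $i\ne j$, orthogonality of characters and (c) give
\[
\frac1p\sum_{t\in\mathbb F_p}|(\Gamma_t)_{ij}|^2=\Pr\big[\langle y_i-y_j,a-a'\rangle\equiv0 \pmod p\big]\le\eta^2 .
\]
The term $t=0$ is the largest, so the average over $t\ne0$ is also at most $\eta^2$. Averaging (\ref{eq:gram}) yields $k(k-1)\eta^2\ge1$.
\end{proof}

To secure (c), we need a small prime modulo which the support is still not concentrated on a hyperplane.

\begin{lemma}\label{lem:prime}
Let $0<\theta<1$ and suppose that $rh/D\le\theta^{r+1}/2$. There is a prime $p$ with $p\ge\theta^{-(r+1)}$ and $p=O(\theta^{-(r+1)}\log H)$ such that every hyperplane modulo $p$ contains at most $\theta D$ points of $S$.
\end{lemma}
\begin{proof}
Draw $a_0,\dots,a_r$ independently and uniformly from $S$, and let $\xi=\det(a_1-a_0,\dots,a_r-a_0)$. For $1\le i\le r$, the point $a_i$ lies in the affine hull of its predecessors with probability at most $h/D$. So $\Pr[\xi=0]\le rh/D$.

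Let $x\ge2$. A nonzero $\xi$ has absolute value at most $r!H^r$, so it has at most $\log(r!H^r)/\log x$ prime factors larger than $x$. By Chebyshev's estimate, $(x,2x]$ contains at least $cx/\log x$ primes, for an absolute constant $c>0$. Averaging over these primes, we find one with
\[
\Pr[p\mid\xi]\le\frac{rh}{D}+\frac{\log(r!H^r)}{cx}.
\]
Take $x$ to be a sufficiently large constant multiple of $\theta^{-(r+1)}\log H$. Then the right side is at most $\theta^{r+1}$. If all $r+1$ points fall in a given hyperplane modulo $p$, then $p\mid\xi$. So that hyperplane contains at most a fraction $\theta$ of $S$.
\end{proof}

\subsection{THE MAIN THEOREM}

\begin{theorem}\label{thm:main}
For each $r\ge1$ there is a constant $c_r$ such that, for all formulas and sets of possible worlds whose support has affine dimension $r$,
\[
\frac{D}{r+1}\le\dfull\le\frac{D}{\kappa_r}+c_r\,\eta\,D,\qquad\text{where}\quad
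\eta=\left(\frac{h\,(\log H)^{2r}}{D}\right)^{1/(6r^2+6r+1)} .
\]
In particular, for fixed formulas and $n\to\infty$, if $r\ge3$ and $h=o(D/(\log n)^{2r})$, then
\[
\dfull=(1+o(1))\,\frac{D}{r+1}.
\]
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:almost}. By (\ref{eq:rho}), it suffices to bound $\rho(S)$. Since $\rho(S)\le2D$, we may assume $\eta\le1/(2r)$.

Put $\theta=\eta^3$. As $\log H\ge1$, we have $rh/D\le r\eta^{6r(r+1)+1}\le\theta^{r+1}/2$. Let $p$ be the prime given by Lemma~\ref{lem:prime}. Then
\begin{equation}\label{eq:p}
p^{-1/2}\le\eta,\qquad p^{2r}h=O\big(\eta^{-6r(r+1)}(\log H)^{2r}h\big)=O(\eta D).
\end{equation}

Start with $A=S$. While $|A|\ge\eta D$, we choose a nonzero $k$-reachable subspace $W\subseteq\C^A$ and replace $A$ by the set $A\setminus B$ of Lemma~\ref{lem:peel}. We call $k$ the {\em cost} of the step. The subspace is chosen by the first of the following cases that applies.

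{\em Case 1: some class $C$ modulo $p$ has $1\le|A\cap C|\le h$.} Let $W$ be spanned by $1_C|_A$. For $|x|<1$, formula (\ref{eq:coset}) writes $x1_C=(1+x)1_C-1_C$ as a sum of $2p^r$ exponentials whose exponents are holomorphic in $x$. So $W$ is $2p^r$-reachable. By the last assertion of Lemma~\ref{lem:peel}, the step removes a point of $C$. Since $A$ only shrinks, each class is used in this way at most $h$ times. By (\ref{eq:p}), all these steps together cost at most $2p^{2r}h=O(\eta D)$.

{\em Case 2: $A$ meets every class modulo $p$.} Take $W$ from Lemma~\ref{lem:poly}. By Lemma~\ref{lem:simplex} and (\ref{eq:p}), the cost per removed point is at most $(1+O(\eta))/\kappa_r$.

{\em Case 3: otherwise.} Now $A$ misses a class. Every class that meets $A$ contains more than $h$ of its points, and these have rank $r+1$ by the definition of $h$. Every hyperplane modulo $p$ contains at most $\eta^3D\le\eta^2|A|$ points of $A$. So we may take $W$ from Lemma~\ref{lem:char}. As $k>1/\eta\ge2$, the cost per removed point is at most
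\[
\frac{k}{(k-1)(r+1)}\le\frac{1+2\eta}{\kappa_r}.
\]

Each step removes at least one point, so the process stops. The final set has $\rho(A)\le2\eta D$ by (\ref{eq:rho}). Cases 2 and 3 remove at most $D$ points in total. Adding up the costs gives $\rho(S)\le D/\kappa_r+O(\eta D)$.

For the last assertion, note that $\log H$ is at most a constant multiple of $\log n$ when the formulas are fixed.
\end{proof}

\begin{remark}\label{rem:drop}
Suppose $r=m$. Every hyperplane projects injectively along some coordinate axis, so $h$ is at most the size of the largest support of $m-1$ of the formulas. The hypothesis on $h$ therefore holds if dropping any one formula shrinks the support by a factor that grows faster than $(\log n)^{2r}$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} bounds the number of components, and with it the number of WFOMC calls. It does not bound the bit length of the weights or give an efficient way to find them, so we make no claim about running time. We have not optimized the exponent in $\eta$.
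\end{remark}

\subsection{TWO EXAMPLES}

In the example of Section~\ref{sec:example}, a plane meets $S$ in the zeros of a nonzero polynomial of degree at most $2$ in $(i,j)$. Hence $h\le2(n+1)$, while $D=(n+1)^2$. Theorem~\ref{thm:main} gives $\dfull\sim n^2/4$, as announced.

Next take the ``friends and smokers'' formulas $\textit{sm}(x)$, $\textit{fr}(x,y)$ and $\textit{sm}(x)\wedge\textit{fr}(x,y)\Rightarrow\textit{sm}(y)$. With $k$ smokers, there are $u_k=k(n-k)$ ordered pairs on which a friendship violates the rule. The count vector determines, and is determined by, $k$ and the numbers of friendships on these pairs and on the other pairs. So
\[
D=\sum_{k=0}^n(u_k+1)(n^2-u_k+1)\sim\Big(\frac16-\frac1{30}\Big)n^5=\frac{2n^5}{15}.
\]
Remark~\ref{rem:drop} gives $h\le(n^2+1)^2$. Thus $\dfull\sim n^5/30$, compared with $|\mathcal J|\sim n^5$.

\section{ARE THE HYPOTHESES NEEDED?}

Counting parameters is not the only source of lower bounds. A point mass on a face of a box gives another, similar to the formula for the Waring rank of a monomial \cite{CCG}.

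\begin{proposition}\label{prop:lower}
If $S$ contains a translate of $\prod_{i=1}^r\{0,\dots,M_i-1\}$, then $\dfull\ge M_1\prod_{i\ge2}\lceil M_i/2\rceil$.
\end{proposition}
\begin{proof}
Put $b_i=\lceil M_i/2\rceil-1$. After a translation, $S$ contains $\{0,\dots,M_1-1\}\times\prod_{i\ge2}\{-b_i,\dots,b_i\}$. If the point mass at $0$ is realized with $d$ components, then some $F(a)=\sum_{j\le d}c_jz_j^a$ equals $1_{\{0\}}$ on $S$. Let $B=\{0,\dots,M_1-1\}\times\prod_{i\ge2}\{0,\dots,b_i\}$. The matrix $(F(u-v))_{u,v\in B}$ is a sum of $d$ matrices of rank one. If $u_1\ge v_1$, then $u-v\in S$, so the entry is $1$ for $u=v$ and $0$ otherwise. The matrix is therefore block triangular with identity blocks on the diagonal, and $d\ge|B|$.
\end{proof}

Take as formulas $r$ atoms with distinct unary predicates. If all worlds are allowed, then $S=\{0,\dots,n\}^r$ and $h=D/(n+1)$. Proposition~\ref{prop:lower} gives $\dfull\ge D/2^{r-1}$. Together with Theorem~\ref{thm:main}, this shows that $\dfull\sim D/\kappa_r$. So the constant $\kappa_r$ is optimal for every $r$, and the parameter count is not attained here for $r=1,2$.

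Now let $r=3$, fix an odd $M\ge3$, and allow only the worlds in which the third predicate holds for fewer than $M$ elements. For $n\ge M$ we have $S=\{0,\dots,n\}^2\times\{0,\dots,M-1\}$ and $h=D/M$. Proposition~\ref{prop:lower} gives $\dfull\ge(1+1/M)D/4$. Thus no bound $h\le\delta D$ with constant $\delta>0$ implies $\dfull\sim D/4$. In dimension three, the hypothesis of Theorem~\ref{thm:main} is therefore sharp up to the logarithmic factor.

\section{RELATED WORK}

The model and the notions of full and almost full expressivity are due to Ku\v{z}elka \cite{K20}. Later work studied the training of $\C$-MLNs \cite{To}, and lifted inference with cardinality constraints and more general weight functions \cite{K21,MS}. We know of no earlier work that determines the number of components.

In the language of algebraic geometry, $g(S)$ is the generic rank for the toric variety defined by $S$, and $\rho(S)$ bounds its maximal rank. Laface, Massarenti and Rischter \cite[Theorem 2.13]{LMR} showed, for the lattice points of a polytope, that the first $(D-h)/(r+1)$ secant varieties have the expected dimension. They remove one simplex at a time, in a way related to Draisma's tropical method \cite{Dr}. Blekherman and Teitler \cite{BT} showed that the maximal rank is at most twice the generic rank. Together these results give $(2+o(1))D/(r+1)$ when $h=o(D)$, the bound mentioned in the introduction. Our proof is also greedy, but it controls all targets and not only generic ones.

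The lower bound in Lemma~\ref{lem:generic} is a case of the matroid union bound of Mohammadi, Sidman and Theran \cite{MST}, who also show that this bound need not be attained. The stationarity argument goes back to \AA dlandsvik \cite{Ad}. Blomenhofer and Casarotti \cite{BC} used it to obtain an additive error for varieties in irreducible representations. The torus action on $\C^S$ is reducible, and its invariant subspaces produce the maximum over subsets in $\beta(S)$.

Regular zeros are used to bound maximal ranks by Buczy\'nski and Micha{\l}ek \cite{BM} for three-way tensors, and by Brosch and Shapiro \cite{BS} for sums of powers of forms. The constant $\kappa_2=2$ appears, for the triangle, in the asymptotic formula of De Paris for the maximal rank of ternary forms \cite{DP}. These papers treat particular, highly symmetric varieties. Arbitrary supports are handled here by the peeling lemma and by the alternative modulo $p$ in Lemmas~\ref{lem:poly} and~\ref{lem:char}.

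\section{CONCLUSIONS}

We have sharpened the full expressivity theorem for $\C$-MLNs to an asymptotically exact count of components. If the support has dimension at least three and is not concentrated on a hyperplane, then all count distributions can be represented with $1+o(1)$ effective complex weights per point of the support. For almost all distributions, we determined the number of components up to an additive $r$ for every support.

We do not know whether the logarithmic factor in Theorem~\ref{thm:main} can be removed. For supports concentrated on a few hyperplanes, a factor of two remains between our bounds on $\dfull$. It is also open whether weights attaining our bounds can be computed in time polynomial in the domain size.

\end{document}
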